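\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\rS}{\rho^{\mathrm S}_{\mathcal X}}
\newcommand{\rT}{\rho^{\mathrm T}_{\mathcal X}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{Faithful Pseudo-Labels in Misspecified Regression:\\ Exact Capacity under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

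\begin{document}
\maketitle

\begin{abstract}
Under covariate shift one holds $n$ labeled source examples, whereas most learning guarantees require labeled target examples. We study when the former can be turned into the latter. Labels assigned to $m$ target inputs are called \emph{faithful} if the resulting sample is close in total variation to a true target sample, so that every guarantee for every algorithm carries over. Let the regression function lie in the interpolation space $[\cH]^{2r}$ of an arbitrary Mercer kernel with embedding index $\alpha_0$. For $2r>\alpha_0$ and any known regular label family, including binary labels, we determine the largest possible $m$ up to a factor $1+o(1)$. Tests between two regression functions are the only obstruction, and the optimal labeler neither knows nor estimates the density ratio. If the ratio has a finite $p$-th moment, the worst-case capacity is $n^{\nu_*+o(1)}$, where
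$1/\nu_*=\max\{1,\alpha_0/2r\}+\min\{1,\alpha_0/2r\}/p$.
For Gaussian noise this formula holds for all $r>0$. In particular, labeling yields polynomially more target data than importance resampling exactly when $2r>\alpha_0$.
\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. In the covariate shift model \cite{Shi}, the two populations have different input distributions and share the conditional law of the label. We observe independent pairs $(x_i,y_i)_{i\le n}$ from a source distribution $\rho^{\mathrm S}$ and are judged on a target distribution $\rho^{\mathrm T}$, where
\[
\rho^{\mathrm S}(x,y)=\rho(y\mid x)\,\rS(x),\qquad \rho^{\mathrm T}(x,y)=\rho(y\mid x)\,\rT(x).
\]
The inputs lie in a compact metric space $\cX$. We write $f_\rho(x)$ for the conditional mean of $y$ and $w=\mathrm d\rT/\mathrm d\rS$ for the density ratio. Smoothness is measured through a Mercer kernel $K$ with reproducing kernel Hilbert space (RKHS) $\cH$, and the problem is misspecified if $f_\rho\notin\cH$.

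The usual response to the shift is to repair one algorithm at a time, typically by inserting the weights $w(x_i)$, and then to redo its analysis. Liu and Guo \cite{LG} carry this out for spectral algorithms in the misspecified case. Behind such results lies a question that involves no particular algorithm: \emph{how many labeled target examples is the source sample worth?} We make it precise as follows.

\begin{definition}[Faithful labelers]\label{def:faithful}
A \emph{labeler} is a randomized rule that receives the source sample and $m$ independent inputs $x_{n+1},\dots,x_{n+m}\sim\rT$, and assigns a label to each of these inputs. Its \emph{error} on a class $\Theta$ is the supremum over $f_\rho\in\Theta$ of the total variation distance between the law of the $m$ resulting pairs and $(\rho^{\mathrm T})^{\otimes m}$. A sequence of labelers, with $m=m_n$, is \emph{faithful} if its error tends to zero.
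\end{definition}

No test can tell faithful labels from true ones, even a test that knows $f_\rho$. Estimators, cross-validation schemes and confidence sets can therefore be run on them unchanged. The obvious construction estimates $f_\rho$ by some $\widehat f$ and draws labels as if $\widehat f$ were correct. It is justified when $m\|\widehat f-f_\rho\|^2\to0$, and at nonparametric rates this leaves $m$ polynomially smaller than $n$ even without shift.

Gaussian noise of variance $\sigma^2$ shows how to do better. Let $X:\cH\to\mathbb R^n$ and $X':\cH\to\mathbb R^m$ evaluate a function at the source and target inputs. Take undersmoothed kernel ridge predictions and add only the noise that they lack:
\begin{equation}\label{eq:gauss}
\boldsymbol y'=T\boldsymbol y+\sigma(I-TT^*)^{1/2}\xi,\qquad T=X'(X^*X+\mu)^{-1}X^*,\qquad \xi\sim\cN(0,I).
\end{equation}
If $X'^*X'\preceq X^*X+\mu$, then $TT^*\preceq I$. Given the inputs, $\boldsymbol y'$ then has covariance $\sigma^2I$, and for $f_\rho\in\cH$ its mean is within $\sqrt\mu\,\|f_\rho\|_\cH$ of the correct one. This calculation has no analogue for binary labels, which cannot be combined linearly. We show that its conclusion holds nonetheless, and we find its limits.

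\begin{enumerate}
\item Above the embedding index, we determine the number of faithful labels, with its leading constant, for each kernel, regular label family and pair of marginals (Theorem~\ref{thm:capacity}). Under the moment condition of \cite{LG} this number is at least of order $n/\log n$. Covariate shift then reduces to learning without shift, and no density ratio is needed (Corollary~\ref{cor:reduction}).
\item Under a single moment of $w$, we find the sharp worst-case exponent, for all levels of misspecification when the noise is Gaussian (Theorem~\ref{thm:exponent}). The threshold $2r=\alpha_0$ arises in \cite{LG} from concentration bounds. For labeling it is a phase transition of the problem itself.
\end{enumerate}

Section~\ref{sec:main} gives the assumptions and results, and Section~\ref{sec:related} compares them with earlier work. The proofs are in Section~\ref{sec:proof}, and supporting lemmas are in the Appendix.

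\section{Main Results}\label{sec:main}

Our first assumption asks for only one moment of the density ratio.

\begin{assumption}[Moment of density ratio]\label{as:ratio}
For some $p\in(0,\infty)$, $\int w^p\dd\rT<\infty$.
\end{assumption}

We take $\cX$ to be the support of $\rT$. Let $t_j>0$ and $e_j$ be the eigenvalues and the continuous orthonormal eigenfunctions of the integral operator $L_K$ on $L^2(\rT)$. For $\gamma\ge0$, the interpolation space $[\cH]^\gamma$ consists of the sums $\sum_jc_jt_j^{\gamma/2}e_j$ with norm $\|c\|_{\ell^2}$, so that $[\cH]^1=\cH$. The \emph{embedding index} \cite{FS,ZLL} is
\[
\alpha_0=\inf\{\alpha>0:[\cH]^\alpha\hookrightarrow L^\infty(\rT)\}\le1 .
\]

\begin{assumption}[Source condition]\label{as:source}
For some $r,R,G>0$ and $\cF=[\cH]^{2r}$, the regression function belongs to
$\Theta=\{f:\|f\|_\cF\le R,\ \|f\|_\infty\le G\}$.
\end{assumption}

This is the class studied in \cite{LG}, and $r<1/2$ is the misspecified case. When $2r>\alpha_0$ we use continuous representatives, and $\cF$ is then an RKHS with a bounded kernel $k$. To reproduce labels one must also know how they are distributed around their mean.

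\begin{assumption}[Label family]\label{as:label}
Given $x$, the label has density $p_{f_\rho(x)}$, where $(p_\theta)_{|\theta|\le G}$ is a known family of densities with respect to a $\sigma$-finite measure on $\mathbb R$, and $p_\theta$ has mean $\theta$. There are constants $c,C>0$ and jointly measurable scores $\ell_\theta$ with $\E_\theta\ell_\theta=0$ and $\cI(\theta):=\E_\theta\ell_\theta^2\ge c$, such that for all $\theta,\theta'$,
\[
\big\|\sqrt{p_{\theta'}}-\sqrt{p_\theta}-\tfrac12(\theta'-\theta)\ell_\theta\sqrt{p_\theta}\big\|_{L^2}\le C(\theta'-\theta)^2,
\qquad \E_\theta e^{|y|^c}+\E_\theta e^{|\ell_\theta|^c}\le C .
\]
\end{assumption}

Examples are labels in $\{-1,1\}$ with $G<1$, shifted Poisson counts with intensity bounded away from zero, and additive Gaussian or logistic noise. For binary labels the assumption involves no modeling, since the mean determines the law.

The capacity will be expressed through a ratio of Fisher informations:
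\begin{equation}\label{eq:M}
M_n(\eps)=\inf_{f\in\Theta}\ \inf_{0\ne g\in\cF}\
\frac{n\int\cI(f)\,g^2\dd\rS+\eps\|g\|_\cF^2}{\int\cI(f)\,g^2\dd\rT},\qquad\eps>0 .
\end{equation}
Informally, $m\le M_n(\eps)$ for small $\eps$ says that testing $f$ against $f+g$ is never easier with $m$ target examples than with $n$ source examples.

\begin{theorem}\label{thm:capacity}
Let Assumptions~\ref{as:ratio}--\ref{as:label} hold with $2r>\alpha_0$. For a sequence $(m_n)$ put
\[
c_*=\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \frac{m_n}{M_n(\eps)}\in[0,\infty].
\]
\begin{enumerate}
\item[(a)] If $c_*<1$, there is a faithful sequence of labelers. Apart from the data, they use only the kernel $k$, the label family and scalar tuning constants.
\item[(b)] If $c_*>1$, there is none. This remains true if the labeler knows both marginals and may choose the $m_n$ inputs itself.
\end{enumerate}
\end{theorem}

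The proof uses Assumption~\ref{as:ratio} and the condition $2r>\alpha_0$ only through the inequality
\begin{equation}\label{eq:interp}
\|g\|_\infty\le A_0\,\|g\|_\cF^{a}\,\|g\|_{L^2(\rS)}^{1-a}\qquad(g\in\cF),\quad\text{for some }a\in(0,1).
\end{equation}
It therefore applies to any separable RKHS and source satisfying \eqref{eq:interp}, even if the target is singular with respect to the source. The kernel $k=\sum_jt_j^{2r}e_j\otimes e_j$ depends on $\rT$ unless $r=1/2$, but it may be replaced by any kernel with an equivalent norm.

\begin{corollary}\label{cor:reduction}
Let Assumptions~\ref{as:source} and~\ref{as:label} hold with $2r>\alpha_0$.
\begin{itemize}
\item If $w$ is bounded, then $\lfloor cn\rfloor$ inputs can be labeled faithfully for every $c<1/\|w\|_\infty$. If $\cH$ is dense in $C(\cX)$, this is impossible for $c>1/\|w\|_\infty$.
\item If $\int e^{tw}\dd\rT<\infty$ for some $t>0$, then $\lfloor cn/\log n\rfloor$ inputs can be labeled faithfully for some $c>0$.
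\end{itemize}
When $r\ge1/2$ and $\alpha_0<1$, both labelers can be run with $K$ in place of $k$.
\end{corollary}

The moment condition of \cite{LG} implies the exponential moment in the second item. As an illustration, suppose that $t_j\asymp j^{-\beta}$ with $\beta>1$, and that the labels are bounded or Gaussian. On $m$ target examples, an unweighted spectral algorithm with qualification at least $r$ and $\lambda\asymp m^{-1/(2r+1/\beta)}$ has $[\cH]^\gamma$-error $O_{\mathbb P}(m^{-(r-\gamma/2)/(2r+1/\beta)})$ \cite[Theorem~1]{ZLL}. On our labels it therefore satisfies
\[
\|\widehat f-f_\rho\|_{[\cH]^\gamma}=O_{\mathbb P}\Big((n/\log n)^{-\frac{r-\gamma/2}{2r+1/\beta}}\Big),\qquad0\le\gamma\le\min\{2r,1\},
\]
for all $2r>\alpha_0$. The truncated estimator of \cite{LG} uses $w$, and its bound comes within $n^\epsilon$ of this rate for $2r\ge1$.

We next allow heavy tails and all $r>0$. Define
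\[
\nu_*=\Big(\max\Big\{1,\frac{\alpha_0}{2r}\Big\}+\frac1p\min\Big\{1,\frac{\alpha_0}{2r}\Big\}\Big)^{-1}.
\]

\begin{theorem}\label{thm:exponent}
Let $m_n=\lceil n^\nu\rceil$ with $\nu>0$.
\begin{enumerate}
\item[(a)] Let Assumptions~\ref{as:ratio}--\ref{as:label} hold and $\nu<\nu_*$. If $2r>\alpha_0$, the labelers of Theorem~\ref{thm:capacity} are faithful. If $2r\le\alpha_0$ and the noise is additive Gaussian, then \eqref{eq:gauss}, applied to a subsample selected with the help of $w$, is faithful.
\item[(b)] For all $r,p>0$, $\alpha_0\in(0,1)$ and $\nu>\nu_*$, there are a kernel and marginals, with embedding index $\alpha_0$ and satisfying Assumption~\ref{as:ratio}, for which no sequence of labelers is faithful. This holds for every label family in Assumption~\ref{as:label}.
\end{enumerate}
\end{theorem}

The classical way to obtain target data is to resample the source pairs according to $w$. Under Assumption~\ref{as:ratio}, rejection sampling produces $o(n^{p/(p+1)})$ target examples, and in the worst case no method that reuses source inputs has a better exponent (Section~\ref{sec:proof2}). Since $\nu_*>p/(p+1)$ exactly when $2r>\alpha_0$, the embedding index marks the point where labeling new inputs overtakes resampling old ones.

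The restriction $2r>\alpha_0$ in Theorem~\ref{thm:capacity} cannot be lowered. Without shift we have $M_n(\eps)\ge n$, yet for $2r<\alpha_0$ the example in (b) allows no exponent above $2r/\alpha_0$.

\section{Related Work and Discussion}\label{sec:related}

Rates for kernel methods under covariate shift are known for ridge regression \cite{MPW,Gog} and for spectral algorithms \cite{FGS,LG}, and Liu et al.\ \cite{LFSG} treat estimated unbounded ratios. Each of these results bounds the risk of a given estimator. Three other lines of work are closer to ours.

\begin{itemize}
\item Wang \cite{Wang} uses undersmoothed ridge predictions as pseudo-labels for model selection, and Weill and Wang \cite{WW} extend this to kernel generalized linear models. Their risk bounds involve an effective sample size defined by comparing the source and target covariance operators, and \eqref{eq:M} is a quantity of the same kind. Theorem~\ref{thm:capacity} shows that, with Fisher weights and a vanishing ridge, it is the exact rate of exchange for all procedures at once.

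\item Definition~\ref{def:faithful} is a constrained form of Le Cam's deficiency. For linear normal experiments with unrestricted parameter, the comparison is decided by the information matrices \cite{HT}, and \eqref{eq:gauss} is a ridge version of that fact. Asymptotic equivalence with white noise is known for Gaussian regression \cite{BL}, including uniform random designs on the cube and the sphere \cite{Reiss,Kroll}, and for non-Gaussian regression on a one-dimensional grid \cite{GN}. It fails at low smoothness \cite{BZ}. Those constructions rely on a specified design distribution and on the geometry of the domain. Ours works with an arbitrary kernel and two given sets of inputs.

\item Sample amplification \cite{AGSV} also asks for synthetic data that pass every test. There the input and output samples have the same distribution.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Scope of the closest results}
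\begin{tabular}{lcccc}
\toprule
&General kernel&Covariate shift&Non-Gaussian labels&All procedures\\
\midrule
\cite{MPW,LG,Wang,WW}&\checkmark&\checkmark&\checkmark&\\
\cite{Reiss,Kroll}&&&&\checkmark\\
\cite{GN}&&&\checkmark&\checkmark\\
This paper&\checkmark&\checkmark&\checkmark&\checkmark\\
\bottomrule
\end{tabular}
\end{table}

Several tools in the proof come from elsewhere. Inequalities of the form \eqref{eq:interp} appear in \cite{SHS}. The pilot estimator follows the thresholding principle of \cite{DJKP}. Skorokhod embedding was used to compare experiments in \cite{GNeu}. Our predictable weights resemble the decorrelation method of \cite{DMST}. Completing a martingale to an exact Gaussian is a standard device in central limit theory, and spending a Gaussian information budget adaptively is familiar from differential privacy \cite{ST}.

Our results have limits. Faithfulness concerns the labeled target sample by itself, so that sample must not be treated as independent of the source data. For one particular task, a tailored method may extract more from the source than a universal conversion does. We make no claim about computational cost for non-Gaussian labels. The critical case $c_*=1$, and achievability for non-Gaussian labels when $2r\le\alpha_0$, remain open.

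\section{Proof of Main Theorems}\label{sec:proof}

We write $f=f_\rho$, and $u\lesssim v$ means $u\le C(\log n)^Cv$. The constants, the $o(1)$ terms and the phrase ``with high probability'' (w.h.p., meaning probability $1-o(1)$) are uniform in $f$ and in the admissible inputs. Distances between laws are in total variation unless stated otherwise. For the Hellinger distance $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$, we use that two product laws are at distance at most $(\sum_iH_i^2)^{1/2}$.

\subsection{Proof of Theorem~\ref{thm:capacity}}

The main step is a statement about fixed inputs. Put $k_x=k(\cdot,x)$ and
\[
S=\sum_{i\le n}k_{x_i}\otimes k_{x_i},\qquad S_f=\sum_{i\le n}\cI(f(x_i))\,k_{x_i}\otimes k_{x_i}.
\]
Let $S'$ and $S'_f$ be the same sums over $n<i\le n+m$. By Lemma~\ref{lem:label}, $\cI$ is Lipschitz and bounded above and below.

\begin{proposition}\label{pr:fixed}
Fix $a,\eps,\eta\in(0,1)$ and $A\ge1$. Let $x_1,\dots,x_{n+m}$ be deterministic, with $m\le An$ and
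\begin{equation}\label{eq:lev}
\ip{k_{x_i},(S+\mu)^{-1}k_{x_i}}\le An^{a-1}\mu^{-a}\qquad(\mu\ge1,\ i\le n+m).
\end{equation}
There is a labeler such that, for every $f\in\Theta$ with
\begin{equation}\label{eq:dom}
S'_f\preceq(1-\eta)(S_f+\eps),
\end{equation}
the law of its labels is within $R\sqrt{\eps/\eta}+o(1)$ of $\bigotimes_{i>n}p_{f(x_i)}$.
\end{proposition}

The labeler has three stages. A pilot estimate first allows each label to be read as a Brownian motion with drift, observed up to a stopping time. The source paths are then merged into one Gaussian vector. Finally, the target paths, and with them the labels, are drawn from that vector.

We work in the finite-dimensional span of the $k_{x_i}$. Projecting $f$ on this span preserves its values at the inputs and does not increase its norm. Set
\[
\omega=\frac{1-a}{1+a},\qquad\delta=n^{-\omega/5},\qquad N=\lceil5/\omega\rceil .
\]
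Assign the source indices independently to batches $0,\dots,N$, with probabilities $\pi_0=\eta/8$, $\pi_1=1-\eta/4$, and $\pi_b=\eta/(8(N-1))$ for $b\ge2$. Let $S_b$ and $S_{f,b}$ be the parts of $S$ and $S_f$ that come from batch $b$. By \eqref{eq:lev} and Lemma~\ref{lem:conc}, w.h.p.
\begin{equation}\label{eq:batch}
\big\|(S_f+\eps)^{-1/2}(\pi_b^{-1}S_{f,b}-S_f)(S_f+\eps)^{-1/2}\big\|\lesssim n^{-(1-a)/2},\qquad0\le b\le N .
\end{equation}
We condition on such a partition. The next three propositions are stated in this setting, under the hypotheses of Proposition~\ref{pr:fixed}.

\begin{proposition}\label{pr:pilot}
The labels of batch $0$ determine a function $\tilde f$ with values in $[-G,G]$ such that w.h.p.
$\sum_{i\le n+m}(\tilde f(x_i)-f(x_i))^4\lesssim n^{-\omega}$.
\end{proposition}

\begin{proof}
Let $|\cdot|_q$ be the unnormalized $\ell^q$ norm over the $n+m$ inputs. By \eqref{eq:dom} and \eqref{eq:batch},
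\begin{equation}\label{eq:S0}
S+S'+\mu\preceq C(S_0+\mu)\qquad(\mu\ge1).
\end{equation}
Let $L=\lceil\log_2n\rceil$. For $0\le l\le L$ put $\widehat f_l=(S_0+2^l)^{-1}\sum_{i\in\text{batch }0}y_ik_{x_i}$, and put $\widehat f_{L+1}=0$. Write $f_l=\E\widehat f_l$. For $l\le L$ we have $f-f_l=2^l(S_0+2^l)^{-1}f$. Hence \eqref{eq:S0} and \eqref{eq:lev} give
\[
|f-f_l|_2^2\le C2^l,\qquad|f-f_0|_\infty^2\le Cn^{a-1}.
\]
The first bound also holds for $l=L+1$, because $f$ is bounded. In particular $|f-f_0|_4^4\le Cn^{a-1}\le Cn^{-\omega}$.

At an input $x$, the error $\widehat f_l(x)-f_l(x)$ is a linear combination of centered labels. Its squared coefficients sum to at most $\ip{k_x,(S_0+2^l)^{-1}k_x}\le Cn^{a-1}2^{-al}$. Truncate the labels at a power of $\log n$ and apply Hoeffding's inequality. This gives deterministic thresholds $b_l$ with $b_l^2\lesssim n^{a-1}2^{-al}$ such that w.h.p., for all $l\le L$, the increments $\widehat d_l=\widehat f_l-\widehat f_{l+1}$ and $d_l=f_l-f_{l+1}$ satisfy $|\widehat d_l-d_l|_\infty\le b_l$.

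Let $\tilde d_l=\widehat d_l\,\mathbf 1\{|\widehat d_l|>2b_l\}$. On this event $|\tilde d_l-d_l|\le\min\{3b_l,|d_l|\}$ at each input. Since $|d_l|_2^2\le C2^l$,
\[
|\tilde d_l-d_l|_4^4\lesssim\min\{nb_l^4,\,2^lb_l^2\}
\lesssim\min\{n^{-1}(2^l/n)^{-2a},\,(2^l/n)^{1-a}\}\le n^{-\omega}.
\]
Let $\tilde f$ be $\sum_l\tilde d_l$ clipped to $[-G,G]$. As $\sum_ld_l=f_0$, the triangle inequality proves the claim.
\end{proof}

We condition on such a pilot as well. For $i\le n+m$ let $\theta_i=\tilde f(x_i)$ and
\[
\phi_i=\sqrt{\cI(\theta_i)}\,k_{x_i},\qquad o_i=\sqrt{\cI(\theta_i)}\,\theta_i,\qquad
h_i=\ip{\phi_i,f}-o_i,\qquad\Sigma=\sum_{i\le n}\phi_i\otimes\phi_i+\eps .
\]
The labeler knows all of these except the $h_i$. We have $\sum_ih_i^4\lesssim n^{-\omega}$. Therefore $|h_i|\lesssim n^{-\omega/4}$ and $|\cI(\theta_i)/\cI(f(x_i))-1|\lesssim n^{-\omega/4}$.

Lemma~\ref{lem:label}, with $\theta=\theta_i$, associates with index $i$ a Brownian motion with drift $h_i$ and a stopping time $\tau_i$. Let these motions be independent. If $\mathcal J$ is one of the batches $1,\dots,N$ or the set of target indices, then w.h.p.
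\begin{equation}\label{eq:tau}
\Big\|\Sigma^{-1/2}\sum_{i\in\mathcal J}(\tau_i-1)\,\phi_i\otimes\phi_i\,\Sigma^{-1/2}\Big\|\lesssim n^{-\omega/4}.
\end{equation}
Indeed, $\sum_{i\in\mathcal J}\phi_i\otimes\phi_i\preceq C\Sigma$ and $|\E\tau_i-1|\lesssim|h_i|$, which controls the mean. For the fluctuation, truncate the $\tau_i$ at a power of $\log n$ and use Lemma~\ref{lem:conc} with $\|\Sigma^{-1/2}\phi_i\|^2\le Cn^{a-1}$.

Put $\Lambda=\Sigma/(1+\eta)$.

\begin{proposition}\label{pr:merge}
From the labels of batches $1,\dots,N$ one can generate, without knowing $f$, a vector whose law is within $R\sqrt{\eps/\eta}+o(1)$ of $\cN(\Lambda f,\Lambda)$.
\end{proposition}

\begin{proof}
For each label $y_i$ draw a stopped path from $\Pi_{\theta_i}(\cdot\mid y_i)$, as in Lemma~\ref{lem:label}. Since $\sum_i(h_i^4+h_i^2/n^2)\lesssim n^{-\omega}$, we may assume at a cost $o(1)$ that the paths are $Y_i(t)=h_it+W_i(t)$, $t\le\tau_i$, with independent standard Brownian motions $W_i$. Thus we observe $\tau_i$ and
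\[
z_i:=Y_i(\tau_i)+o_i\tau_i=\tau_i\ip{\phi_i,f}+W_i(\tau_i).
\]
The times $\tau_i$ are correlated with the noise. We therefore let the weights of a batch depend only on earlier batches, and use each batch to correct the error left by its predecessors. Define
\[
A_b=\sum_{i\in\text{batch }b}\tau_i\,\phi_i\otimes\phi_i,\qquad
E_b=I-\Sigma^{-1/2}(\pi_b^{-1}A_b+\eps)\Sigma^{-1/2},\qquad U_1=I,\quad U_{b+1}=U_bE_b .
\]
By \eqref{eq:batch}, \eqref{eq:tau} and the bound on $\cI(\theta_i)/\cI(f(x_i))$, the event $\mathcal E=\{\max_b\|E_b\|\le\delta\}$ holds w.h.p.

For $i$ in batch $b$ put $v_i=\pi_b^{-1}U_b\Sigma^{-1/2}\phi_i$, and let $Z=\sum_iv_iz_i$. The signal in $Z$ telescopes:
\begin{align*}
\sum_iv_i\tau_i\ip{\phi_i,f}&=\sum_{b=1}^NU_b\big[(I-E_b)\Sigma^{1/2}f-\eps\Sigma^{-1/2}f\big]=\Sigma^{1/2}f-e,\\
e&:=U_{N+1}\Sigma^{1/2}f+\eps\sum_{b=1}^NU_b\Sigma^{-1/2}f .
\end{align*}
On $\mathcal E$ we have $\|e\|\le C\delta^N\sqrt n+R\sqrt\eps/(1-\delta)=R\sqrt\eps+o(1)$.

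Run the paths one after another, batch by batch. The noise $M=\sum_iv_iW_i(\tau_i)$ is then the terminal value of a continuous martingale $(M_t)$. Its total quadratic variation $V=\sum_i\tau_i\,v_i\otimes v_i$ is observed, and on $\mathcal E$,
\[
\|V\|\le(1+\delta)\sum_{b=1}^N\pi_b^{-1}\delta^{2(b-1)}\le1+\eta/3+o(1).
\]
We form $Z^+=Z+((1+\eta)I-V)^{1/2}\xi$ with an independent standard Gaussian $\xi$, and set $Z^+=0$ if $\|V\|>1+\eta$.

Stop the martingale when the norm of its quadratic variation $V_t$ first reaches $1+\eta/2$, and call the stopped terminal values $M^\circ$ and $V^\circ$. For each vector $u$, the stopped process $\exp(\mathrm i\ip{u,M_t}+\frac12\ip{u,V_tu})$ is a bounded martingale. Comparing characteristic functions shows that
\[
Z^\circ=\Sigma^{1/2}f+M^\circ+((1+\eta)I-V^\circ)^{1/2}\xi
\]
has exactly the law $\cN(\Sigma^{1/2}f,(1+\eta)I)$. On $\mathcal E$, for large $n$, no stopping occurs. Given the paths, $Z^+$ and $Z^\circ$ are then Gaussian with a common covariance $\succeq(\eta/2)I$, and their means differ by $e$. Their conditional laws are thus within $\|e\|/\sqrt\eta$. The required vector is $\Sigma^{1/2}Z^+/(1+\eta)$.
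\end{proof}

\begin{proposition}\label{pr:draw}
There is a Markov kernel, not depending on $f$, that maps $\cN(\Lambda f,\Lambda)$ to a law within $o(1)$ of $\bigotimes_{i>n}p_{f(x_i)}$.
\end{proposition}

\begin{proof}
Consider the following auxiliary experiment, defined for every vector $g$. For $i=n+1,\dots,n+m$ in turn, observe a Brownian motion $B_i$ with drift $\ip{\phi_i,g}$. Apply the rule of Lemma~\ref{lem:label} for $\theta_i$ to $B_i(t)-o_it$, which gives a stopping time and a label. Let $s_i$ be the time spent so far on index $i$, and let $\Lambda'=\sum_{i>n}s_i\,\phi_i\otimes\phi_i$. Halt if $\|\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}\|$ reaches $1$, and in that case set the remaining labels to $0$. Finally, observe a vector $\zeta_0\sim\cN((\Lambda-\Lambda')g,\Lambda-\Lambda')$, and put
\[
\zeta=\zeta_0+\sum_{i>n}B_i(s_i)\,\phi_i .
\]
By Girsanov's theorem, the likelihood ratio of the entire record with respect to $g=0$ is
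\[
\exp\big(\ip{g,\zeta}-\tfrac12\ip{g,\Lambda g}\big).
\]
Hence $\zeta$ is sufficient. Since this ratio has mean one for every $g$, the law of $\zeta$ is $\cN(0,\Lambda)$ under $g=0$, and consequently $\cN(\Lambda g,\Lambda)$ under $g$. We take as our kernel the conditional law of the labels given $\zeta$. It maps $\cN(\Lambda f,\Lambda)$ to the law of the labels under $g=f$.

Under $g=f$, the process $B_i(t)-o_it$ has drift $h_i$. Without halting, Lemma~\ref{lem:label} shows that the labels are within $o(1)$ of the required law. By \eqref{eq:dom} and \eqref{eq:tau}, w.h.p.\ $\sum_{i>n}\tau_i\,\phi_i\otimes\phi_i\preceq(1-\eta+o(1))\Sigma$. Because $1-\eta<1/(1+\eta)$, halting has probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:fixed}]
Compute the pilot of Proposition~\ref{pr:pilot}, generate the vector of Proposition~\ref{pr:merge}, and apply the kernel of Proposition~\ref{pr:draw}. The errors add, and the events on which we conditioned fail with probability $o(1)$.
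\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Inequality \eqref{eq:interp} holds by Lemma~\ref{lem:interp}.

(a) Choose $\eta>0$ with $c_*<1-2\eta$ and fix $\eps\in(0,1)$. Since $M_n$ is increasing in $\eps$, we have $m_n\le(1-2\eta)M_n(\eps)$ for large $n$. In particular $m_n=O(n)$. With $Q_f=\E S_f+\eps$, the same inequality says that $\E S'_f\preceq(1-2\eta)Q_f$ for all $f\in\Theta$. By \eqref{eq:interp},
\[
g(x)^2\le A_0^2n^{a-1}\mu^{-a}\big(n\|g\|_{L^2(\rS)}^2+\mu\|g\|_\cF^2\big).
\]
Equivalently, $\ip{k_x,(\E S+\mu)^{-1}k_x}\le A_0^2n^{a-1}\mu^{-a}$ for all $x$ and $\mu>0$. Conjugating by $Q_f^{-1/2}$ and applying Lemma~\ref{lem:conc}, we get w.h.p.
\[
S_f+\eps\succeq(1-o(1))Q_f,\qquad S'_f\preceq(1-2\eta+o(1))Q_f .
\]
These bounds imply \eqref{eq:dom}. The first also gives $S+\mu\succeq c(\E S+\mu)$ for all $\mu\ge1$, and hence \eqref{eq:lev}. Applying Proposition~\ref{pr:fixed} conditionally on the inputs bounds the error by $R\sqrt{\eps/\eta}+o(1)$. Now let $\eps=\eps_n$ tend to zero slowly enough.

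(b) Write $J^{\mathrm S}(f,g)$ and $J^{\mathrm T}(f,g)$ for the source and target integrals in \eqref{eq:M}. If $c_*>1$, there are $\eps,\eta>0$ and, along a subsequence, $f_n\in\Theta$ and $g_n\in\cF$ with
\[
m_nJ^{\mathrm T}(f_n,g_n)>(1+\eta)^3\big(nJ^{\mathrm S}(f_n,g_n)+\eps\|g_n\|_\cF^2\big).
\]
Replace $f_n$ by $(1-t)f_n$, with a fixed $t>0$ so small that $\cI(f_n)$ changes by a factor of at most $1+\eta$. The inequality persists with $1+\eta$ in place of $(1+\eta)^3$.

Scale $g_n$ so that $m_nJ^{\mathrm T}(f_n,g_n)=v:=\eps t^2R^2$. Then $\|g_n\|_\cF\le tR$ and, along a further subsequence, $nJ^{\mathrm S}(f_n,g_n)\to v'<v$. By \eqref{eq:interp}, $\|g_n\|_\infty=O(n^{-(1-a)/2})$, so $f_n+g_n\in\Theta$ for large $n$.

By Lemma~\ref{lem:lan}, the distance between the sample laws under $f_n$ and $f_n+g_n$ tends to $2\Phi(\sqrt v/2)-1$ for the target, and to $2\Phi(\sqrt{v'}/2)-1$ for the source. A Markov kernel cannot increase distances. Along the subsequence, every rule that maps the source sample to $m_n$ pairs therefore has error at least $\Phi(\sqrt v/2)-\Phi(\sqrt{v'}/2)-o(1)$.
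\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reduction}]
If $w$ is bounded, then $M_n(\eps)\ge n/\|w\|_\infty$. Taking $f=0$ and a fixed $g$ in \eqref{eq:M} gives
\[
\limsup_n M_n(\eps)/n\le\inf_{0\ne g\in\cF}\frac{\int g^2\dd\rS}{\int g^2w\dd\rS}.
\]
If $\cH$ is dense in $C(\cX)$, so is the span of the $e_j$, and the infimum equals $1/\|w\|_\infty$.

Under an exponential moment, $D=C\log n$ satisfies $\rT(w>D)\le n^{-2}$ for a suitable $C$. Then $J^{\mathrm T}(f,g)\le DJ^{\mathrm S}(f,g)+C'n^{-2}\|g\|_\cF^2$, so $M_n(\eps)\ge n/D$ for large $n$. Both items now follow from Theorem~\ref{thm:capacity}. If $r\ge1/2$, then $\Theta$ lies in a ball of $\cH$, and we may apply the result with $r=1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exponent}}\label{sec:proof2}

Below the embedding index, the labeler discards a region that the target sample is unlikely to visit. This may destroy the embedding property. An exchangeability argument shows that the loss is unlikely to affect any target input.

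\begin{proposition}\label{pr:rough}
Theorem~\ref{thm:exponent}(a) holds for $2r\le\alpha_0$ and additive Gaussian noise.
\end{proposition}

\begin{proof}
Choose $\alpha\in[\alpha_0,1]$ with $[\cH]^\alpha\hookrightarrow L^\infty$ and $\nu(\alpha/2r+1/p)<1$. With $m=m_n$, set
\[
D=(m\log n)^{1/p},\quad q=\rT(w>D),\quad N=\lfloor n/(4D)\rfloor,\quad\lambda=(m\log n)^{-1/(2r)},\quad\mu=N\lambda .
\]
Then $mq\to0$ by Markov's inequality. Moreover, $m\le\lambda^{-\alpha}\le Nn^{-c}$ for some $c>0$ and large $n$. The embedding bounds $\sum_jt_j^\alpha e_j(x)^2$ uniformly, so $K_x=K(\cdot,x)$ satisfies $\ip{K_x,(L_K+\lambda)^{-1}K_x}_\cH\le C\lambda^{-\alpha}$.

Keep each source pair with probability $w(x_i)\mathbf 1\{w(x_i)\le D\}/D$. The kept inputs are independent with law $\rho'=\rT(\cdot\mid w\le D)$, and w.h.p.\ there are at least $N$ of them. Apply \eqref{eq:gauss} to the first $N-m$ kept pairs, and return zeros if this is impossible.

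At a cost $2mq$ we may assume that the target inputs also have law $\rho'$. We then have $N$ independent inputs with law $\rho'$. In the notation of \eqref{eq:gauss}, put $S'=X'^*X'$, $\bar S=X^*X+S'$ and $P=X'(\bar S+\mu)^{-1}X'^*$.

We claim that $\|P\|\le1/2$ w.h.p. Let $\Gamma=N(1-q)^{-1}\int_{w>D}K_x\otimes K_x\dd\rT$, so that $\E\bar S+\Gamma=NL_K/(1-q)$. By Lemma~\ref{lem:conc}, w.h.p.
\begin{equation}\label{eq:rough}
\bar S+\Gamma+\mu\succeq\tfrac N2(L_K+\lambda),\qquad S'\preceq\tfrac N8(L_K+\lambda).
\end{equation}
Let $E=(\bar S+\mu)^{-1}-(\bar S+\Gamma+\mu)^{-1}\succeq0$. On the event \eqref{eq:rough} we have $\|P\|\le1/4+\Tr(S'E)$. The map $B\mapsto\Tr(B(B+\mu)^{-1})$ is increasing, so the first inequality in \eqref{eq:rough} implies
\[
\Tr(\bar SE)\le\Tr\big(\Gamma(\bar S+\Gamma+\mu)^{-1}\big)\le Cq\lambda^{-\alpha}\le qN .
\]
That inequality of \eqref{eq:rough} and the operator $E$ are symmetric in the $N$ inputs. The expectation of $\Tr(S'E)$ on the event where it holds is therefore at most $(m/N)qN=mq\to0$. This proves the claim.

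Let $\boldsymbol f$ and $\boldsymbol f'$ be the values of $f$ at the labeled and at the target inputs. Fit ridge regression with penalty $\mu$ to the exact values at all $N$ inputs, and let $\boldsymbol e'$ be the residuals at the target inputs. The Woodbury formula gives the leave-out identities
\[
X'(X^*X+\mu)^{-1}X'^*=P(I-P)^{-1},\qquad\boldsymbol f'-T\boldsymbol f=(I-P)^{-1}\boldsymbol e'.
\]
If $\|P\|\le1/2$, then $TT^*\preceq P(I-P)^{-1}\preceq I$. Given the inputs, the labels then have law $\cN(T\boldsymbol f,\sigma^2I)$, which is within $|\boldsymbol e'|_2/\sigma$ of the correct law. Exchangeability, the optimality of the ridge fit and $\rho'\le2\rT$ give
\[
\E|\boldsymbol e'|_2^2\le2m\inf_{g\in\cH}\big(\|f-g\|_{L^2(\rT)}^2+\lambda\|g\|_\cH^2\big)
=2m\sum_j\frac{\lambda\ip{f,e_j}_{L^2(\rT)}^2}{t_j+\lambda}\le2mR^2\lambda^{2r}=\frac{2R^2}{\log n}.
\]
The error therefore tends to zero.
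\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
(a) By Proposition~\ref{pr:rough} we may assume $2r>\alpha_0$. Choose $\alpha\in(\alpha_0,2r)$ so that $b=\alpha/(2rp+\alpha)$ satisfies $\nu<1-b$. Lemma~\ref{lem:interp} gives
\[
\|g\|_{L^2(\rT)}^2\le Cn^{b-1}\eps^{-b}\big(n\|g\|_{L^2(\rS)}^2+\eps\|g\|_\cF^2\big).
\]
Hence $M_n(\eps)\ge c\,\eps^bn^{1-b}$ and $c_*=0$.

(b) Let $\cX=[-1/2,1/2]$ with its endpoints identified, and let $\rT$ be uniform. Let $K$ have the Fourier basis as eigenfunctions, with eigenvalues $(1+j^2)^{-1/(2\alpha_0)}$, $j\in\mathbb Z$. The embedding index is $\alpha_0$, and $\cF$ is the Sobolev space $H^s$ with $s=r/\alpha_0$. Let $\rS$ have density proportional to $|x|^\kappa$, where $0\le\kappa<1/p$, so that Assumption~\ref{as:ratio} holds. We take $\kappa$ so close to $1/p$ that $\nu$ still exceeds $\nu_*$ when $1/p$ is replaced by $\kappa$.

Suppose first that $2s>1$. Inserting in \eqref{eq:M} a smooth bump of width $l$ at the origin gives $M_n(\eps)\le C(nl^\kappa+\eps l^{-2s})$. With $l=n^{-1/(2s+\kappa)}$ we get $M_n(\eps)=O(n^{2s/(2s+\kappa)})=o(m_n)$, and Theorem~\ref{thm:capacity}(b) applies.

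Suppose now that $2s\le1$, so that $\nu(1/(2s)+\kappa)>1$. Cut $[0,1/m]$ into $J=\lceil m^{1/(2s)-1}\rceil$ equal cells. On cell $j$ place a rescaled copy $\psi_j$ of a fixed smooth bump that has values in $[0,1]$ and equals $1$ on the middle half. Let $f=c\sum_j\chi_j\psi_j$, with independent uniform signs $\chi_j$. Interpolation between $L^2$ and $H^1$ gives
\[
\|f\|_{H^s}^2\le Cc^2(mJ)^{2s}/m\le C'c^2,
\]
so $f\in\Theta$ for a small fixed $c>0$.

Let $\mathcal A$ be the event that exactly one target input lies in $[0,1/m]$ and that it lies in the middle half of its cell $j$. Then $\mathbb P(\mathcal A)\ge1/(2e)$. Given the target inputs, cell $j$ contains a source input with probability at most $Cnm^{-\kappa-1/(2s)}=o(1)$. When it contains none, the labeler's output is independent of $\chi_j$.

Choose a set $Y$ with $d:=p_c(Y)-p_{-c}(Y)>0$. Consider the event that $\mathcal A$ occurs and that the label $y$ of this input satisfies $\mathbf 1\{y\in Y\}=\mathbf 1\{\chi_j=1\}$. Averaged over the signs, it has probability $\mathbb P(\mathcal A)(1+d)/2$ for true labels, and at most $\mathbb P(\mathcal A)/2+o(1)$ for the labeler. The error is therefore at least $d/(4e)-o(1)$.
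\end{proof}

The same example justifies the remarks after Theorem~\ref{thm:exponent}. The case $\kappa=0$ is the one without shift. For general $\kappa$, an interval of length $cn^{-1/(1+\kappa)}$ around the origin contains no source input with probability at least $1/2$. A sample made of source inputs can thus imitate a target sample only if $m=O(n^{1/(1+\kappa)})$, and this exponent tends to $p/(p+1)$ as $\kappa\uparrow1/p$.

\begin{thebibliography}{99}\small
\bibitem{AGSV} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. ICML, 2020.
\bibitem{BL} L. Brown and M. Low. Asymptotic equivalence of nonparametric regression and white noise. \emph{Ann. Statist.} 24, 1996.
\bibitem{BZ} L. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. \emph{Ann. Statist.} 26, 1998.
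\bibitem{DMST} Y. Deshpande, L. Mackey, V. Syrgkanis and M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.
\bibitem{DJKP} D. Donoho, I. Johnstone, G. Kerkyacharian and D. Picard. Wavelet shrinkage: asymptopia? \emph{J. Roy. Statist. Soc. B} 57, 1995.
\bibitem{FGS} J. Fan, Z.-C. Guo and L. Shi. Spectral algorithms under covariate shift. arXiv:2504.12625.
\bibitem{FS} S. Fischer and I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{Gog} D. Gogolashvili, M. Zecchin, M. Kanagawa, M. Kountouris and M. Filippone. When is importance weighting correction needed for covariate shift adaptation? arXiv:2303.04020.
\bibitem{GNeu} I. Grama and M. Neumann. Asymptotic equivalence of nonparametric autoregression and nonparametric regression. \emph{Ann. Statist.} 34, 2006.
\bibitem{GN} I. Grama and M. Nussbaum. Asymptotic equivalence for nonparametric regression. \emph{Math. Methods Statist.} 11, 2002; arXiv:2412.14800.
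\bibitem{HT} O. Hansen and E. Torgersen. Comparison of linear normal experiments. \emph{Ann. Statist.} 2, 1974.
\bibitem{Kroll} M. Kroll. Asymptotic equivalence of non-parametric regression with spherical regressors and Gaussian white noise. arXiv:2508.21656.
\bibitem{LFSG} R.-R. Liu, J. Fan, L. Shi and Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
\bibitem{LG} R.-R. Liu and Z.-C. Guo. Spectral algorithms in misspecified regression: convergence under covariate shift. arXiv preprint, September 2025.
\bibitem{MPW} C. Ma, R. Pathak and M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.
\bibitem{Min} S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{Reiss} M. Rei\ss. Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Ann. Statist.} 36, 2008.
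\bibitem{Shi} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90, 2000.
\bibitem{ST} A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. arXiv preprint, 2022.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. COLT, 2009.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Wang} K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.
\bibitem{WW} N. Weill and K. Wang. Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422.
\bibitem{ZLL} H. Zhang, Y. Li and Q. Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.
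\end{thebibliography}

\appendix
\section{Appendix}

The first lemma moves the embedding property from the target to the source.

\begin{lemma}\label{lem:interp}
Let Assumption~\ref{as:ratio} hold, let $\alpha_0<\alpha<2r$, and put $b=\alpha/(2rp+\alpha)$. Then \eqref{eq:interp} holds with $a=(p+1)b<1$, and
$\|g\|_{L^2(\rT)}\le C\|g\|_\cF^b\,\|g\|_{L^2(\rS)}^{1-b}$ for $g\in\cF$.
\end{lemma}

\begin{proof}
Since $\rT$ has full support and $[\cH]^\alpha\hookrightarrow L^\infty$, the eigenfunction series of $g$ converges uniformly. H\"older's inequality for its coefficients gives
\[
\|g\|_\infty\le C\|g\|_{[\cH]^\alpha}\le C\|g\|_\cF^{\alpha/2r}\,\|g\|_{L^2(\rT)}^{1-\alpha/2r}.
\]
As $\int w^{p+1}\dd\rS<\infty$, H\"older's inequality for $\int g^2w\dd\rS$ gives
\[
\|g\|_{L^2(\rT)}\le C\|g\|_\infty^{1/(p+1)}\,\|g\|_{L^2(\rS)}^{p/(p+1)}.
\]
Substituting the second bound into the first and solving for $\|g\|_\infty$ yields \eqref{eq:interp}. Substituting \eqref{eq:interp} into the second bound yields the other claim.
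\end{proof}

We use Bernstein's inequality with intrinsic dimension in the following form. It follows from the cited results because the variance operator is at most $bV$.

\begin{lemma}[{\cite[Chapter~7]{Tropp}}, \cite{Min}]\label{lem:conc}
Let $\xi_i$ be finitely many independent random positive operators on a separable Hilbert space, with $\|\xi_i\|\le b\le1$. Suppose that $V=\sum_i\E\xi_i$ satisfies $V\preceq I$ and $\Tr V\le d$, where $d\ge1$. Then for $t\in(0,1)$, with probability at least $1-t$,
\[
\Big\|\sum_i\xi_i-V\Big\|\le C\sqrt b\,\log(2d/t),
\]
where $C$ is an absolute constant.
\end{lemma}

We apply it, after rescaling by a constant if necessary, with $t=1/n$ and $d$ polynomial in $n$. The next lemma represents a label as a stopped Brownian motion.

\begin{lemma}\label{lem:label}
Under Assumption~\ref{as:label}, $\cI$ is bounded and Lipschitz. For large $n$ there is a number $B\lesssim1$ and, for each $\theta$, there are
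\begin{itemize}
\item a function $u_\theta$ with $|u_\theta|\le B$ that has mean $0$ and variance $1$ under $p_\theta$;
\item a randomized rule that stops a continuous path at a time $\tau$ and then draws a label,
\end{itemize}
with the following properties. Let $\mathsf W_{\theta,h}$ be the joint law of the label and the stopped path when the path is a Brownian motion with drift $h$. Let $\Pi_\theta$ be the conditional law of the stopped path given the label under $\mathsf W_{\theta,0}$. If $h=\sqrt{\cI(\theta)}\,(\theta'-\theta)$ and $|h|\le1/(2B)$, then
\begin{equation}\label{eq:hell}
H\big(p_{\theta'},(1+hu_\theta)p_\theta\big)+H\big(p_{\theta'}\otimes\Pi_\theta,\mathsf W_{\theta,h}\big)\lesssim h^2+|h|/n .
\end{equation}
Moreover, under $\mathsf W_{\theta,h}$ we have $|\E\tau-1|\lesssim|h|$ and $\mathbb P(\tau>t)\le Ce^{-t/(CB^2)}$.
\end{lemma}

\begin{proof}
The tail condition bounds $\cI$. Adding the expansions of Assumption~\ref{as:label} at $\theta$ and at $\theta'$ gives $\|\ell_\theta\sqrt{p_\theta}-\ell_{\theta'}\sqrt{p_{\theta'}}\|_{L^2}\le4C|\theta-\theta'|$. Hence $\sqrt\cI$, and with it $\cI$, is Lipschitz.

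Truncate $\ell_\theta$ at a large power of $\log n$, then center and normalize it. This gives $u_\theta$ with $\E_\theta(u_\theta-\ell_\theta/\sqrt{\cI(\theta)})^2\le n^{-2}$. Since $|\sqrt{1+hu_\theta}-1-hu_\theta/2|\le B^2h^2$, the expansion bounds the first term of \eqref{eq:hell}.

By Skorokhod's embedding theorem there is an independent random interval in $[-B,B]$ whose exit time $\tau$, for a standard Brownian motion $W$, satisfies $\E\tau=1$ and gives $W(\tau)$ the law of $u_\theta$ under $p_\theta$. As $\tau$ is at most the exit time of $[-B,B]$, it has the stated tail when $h=0$. Draw the label from $p_\theta$ conditionally on $u_\theta(y)$ being the terminal value of the path. Then $\mathsf W_{\theta,0}=p_\theta\otimes\Pi_\theta$.

Relative to this law, $(1+hu_\theta)p_\theta\otimes\Pi_\theta$ has density $1+hu_\theta$. By Girsanov's theorem, $\mathsf W_{\theta,h}$ has density $\exp(hu_\theta-h^2\tau/2)$. The square roots of the two densities differ by at most $Ch^2(B^2+\tau)$, and $\E\tau^2\le CB^4$ when $h=0$. The triangle inequality now bounds the second term of \eqref{eq:hell}. The Girsanov density is at most $e^{1/2}$ and is within $2B|h|+h^2\tau$ of $1$. This gives the two claims about $\tau$.
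\end{proof}

The last lemma is a form of local asymptotic normality. Here $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:lan}
Let Assumption~\ref{as:label} hold, and let $f_n$ and $f_n+g_n$ be bounded by $G$, with $\|g_n\|_\infty=O(n^{-c})$ for some $c>0$. Let $\rho_\cX$ be an input law and suppose that $N_n\int\cI(f_n)g_n^2\dd\rho_\cX\to v<\infty$. Then the distance between the laws of $N_n$ examples with regression functions $f_n$ and $f_n+g_n$ tends to $2\Phi(\sqrt v/2)-1$.
\end{lemma}

\begin{proof}
Put $h=\sqrt{\cI(f_n)}\,g_n$. Since $N_n\int(h^4+h^2/n^2)\dd\rho_\cX$ is polynomially small, \eqref{eq:hell} allows us to replace $p_{f_n+g_n}$ by $(1+hu_{f_n})p_{f_n}$. The log-likelihood ratio is then $\mathcal L=\sum_i\log(1+\xi_i)$, where $\xi_i=h(x_i)u_{f_n(x_i)}(y_i)$.

Under $f_n$ the $\xi_i$ are independent, centered and uniformly $o(1)$, and their variances sum to $v+o(1)$. Hence $\sum_i\xi_i^2\to v$ in probability, and Lindeberg's theorem gives $\mathcal L\Rightarrow\cN(-v/2,v)$. The distance equals $\E(1-e^{\mathcal L})_+$, which converges to $2\Phi(\sqrt v/2)-1$.
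\end{proof}

\end{document}
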